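\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dd}{\operatorname{D}}
\newcommand{\Bd}{\operatorname{B}}
\newcommand{\Mstar}{\operatorname{M}^{\star}}

\title{Multiclass Transductive Online Learning by Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit multiclass transductive online learning with an arbitrary label
space. \citet{HRSS24} proved that the minimax expected number of mistakes over
$T$ realizable rounds is of order $1$, $\log T$, or $T$, and identified two
dimensions that decide which rate occurs. We give a simpler proof of this
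trichotomy and of the mistake bounds behind it, with no loss in the constants.
The original proof analyzes two learners, one of them built on a new notion of
shattering, because the realizable label sequences can be too numerous to
count. We show that they can be counted after pruning. If the optimal
deterministic learner makes $m$ mistakes, then the tree of realizable label
sequences contains a subtree with at most two children per node and at least
$m$ forks on every path. One upper bound is immediate from this subtree, and
the other follows by counting its leaves with the textbook Sauer--Shelah
induction. A single random walk gives both lower bounds.
\end{abstract}

\section{Introduction}

Picture a botanist who receives a crate of $T$ numbered specimens. She may
inspect all of them at once, but must then name their species in order, and a
laboratory reports the right answer after each guess. The list of possible
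species is effectively endless. How many wrong guesses must she accept?

Her task is an instance of \emph{multiclass transductive online learning}. A
learner is shown instances $x_1,\dots,x_T\in\Xcal$ in advance. In round $t$ it
predicts a label from a set $\Ycal$ and is then told $c(x_t)$, where $c$ is an
unknown member of a known class $\Ccal\subseteq\Ycal^{\Xcal}$. Let
$\Mstar(T,\Ccal)$ denote the minimax expected number of mistakes. For two
labels, the logarithmic upper bound on $\Mstar(T,\Ccal)$ comes from counting
the label sequences that $\Ccal$ produces on $x_1,\dots,x_T$. For infinitely
many labels, this count can be infinite even when $\Ccal$ is easy to learn, as
the class of constant functions shows. This suggests the following question.

\begin{center}
\textit{Can the multiclass mistake bounds still be proved by counting label
sequences?}
\end{center}

We show that they can, provided that one counts a suitable finite subset of the
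sequences.

\subsection{Transductive Learning and Large Label Spaces}

\citet{BKM97} introduced the transductive model as a variant of the online model
of \citet{Lit88}, and characterized the optimal binary mistake bound by the rank
of a tree. \citet{HMS23} proved a trichotomy of rates for finite label spaces
and asked what happens for infinite ones. \citet{HRSS24} settled this using the
Level-constrained Littlestone dimension $\Dd(\Ccal)$ and the Level-constrained
Branching dimension $\Bd(\Ccal)$.

Their proof has four parts. A variant of the Standard Optimal Algorithm gives
the constant upper bound. A second learner, which halves the number of
shattered subsequences with each mistake, gives the logarithmic upper bound. A
random path gives the linear lower bound. The logarithmic lower bound first puts
a tree into a normal form and bounds its number of branching levels by
induction. Recent work on neighboring models also obtains logarithmic upper
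bounds from potentials that count shattered sets \citep{HW26,HS26}. See
Appendix~\ref{app:related} for further discussion.

\subsection{Main Result and Techniques}

We give a new proof of the following theorem. Its quantitative form is
Theorem~\ref{thm:mistake}.

\begin{theorem}[Trichotomy; \citealp{HRSS24}]\label{thm:trichotomy}
For every $\Ccal\subseteq\Ycal^{\Xcal}$ with $|\Ccal|\ge2$,
\[
\Mstar(T,\Ccal)=
\begin{cases}
\Theta(1) & \text{if } \Bd(\Ccal)<\infty,\\
\Theta(\log T) & \text{if } \Dd(\Ccal)<\infty \text{ and } \Bd(\Ccal)=\infty,\\
\Theta(T) & \text{if } \Dd(\Ccal)=\infty.
\end{cases}
\]
\end{theorem}

The assumption $|\Ccal|\ge2$ only excludes the case in which no mistakes are
made at all.

For the upper bounds, we start from the optimal deterministic learner and ask
what forces it to make $m$ mistakes. At every node of the game, at most two
labels are needed to certify the value of that node. Discarding the other labels
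leaves a finite tree with at least $m$ forks on every path. This tree shows
directly that $m\le\Bd(\Ccal)$. It also has at least $2^m$ leaves, and since no
node has more than two children, the usual proof of the Sauer--Shelah lemma
bounds its number of leaves by $\sum_{i\le\Dd(\Ccal)}\binom Ti$. One pruning
step therefore serves for both upper bounds. There is no second learner, no
count of shattered subsequences, and no halving inequality.

For the lower bounds, we walk down a shattered tree and toss a coin only at the
first $r$ branching nodes. Such a walk has only $2^r-1$ places at which it can
toss, so neither a normal form nor an induction is needed.

The ingredients have precedents. The pruning step rests on the recursion behind
the rank of \citet{BKM97} and the Standard Optimal Algorithm
\citep{Lit88,DSBS11}. The leaf count is a form of Theorem~1.3 of \citet{Wal22}
on binary trees, and we include its short proof. The random path and the number
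$2^r-1$ appear in \citet{HRSS24}. Our contribution is to prune before counting,
which removes the dependence on $\Ycal$ and yields both upper bounds, and to
shorten the route to the lower bounds.

\section{Preliminaries}

\subsection{Notation}

The sets $\Xcal$, $\Ycal$ and $\Ccal\subseteq\Ycal^{\Xcal}$ are non-empty and
otherwise arbitrary. For randomized predictions, singletons in $\Ycal$ are
assumed measurable. Logarithms are in base $2$. We write $[n]=\{1,\dots,n\}$,
$z_{1:t}=z_{\le t}=(z_1,\dots,z_t)$, and $z_{<t}=z_{1:t-1}$. A \emph{word} is a
finite sequence of labels, and $uy$ is the word $u$ followed by the label $y$. A
set $W\subseteq\Ycal^n$ is also viewed as a concept class on the instance space
$[n]$. Finally,
\[
\Phi_d(n):=\sum_{i=0}^{d}\binom ni ,
\]
so that $\Phi_d(n)=2^n$ whenever $n\le d\le\infty$.

\subsection{Transductive Online Classification}

A learner $\mathcal A$ chooses its prediction $\hat y_t$, possibly at random,
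from $x_{1:T}$ and the labels of the rounds before $t$. The quantity of interest
is
\[
\Mstar(T,\Ccal):=\inf_{\mathcal A}\ \sup_{x_{1:T}\in\Xcal^T}\ \sup_{c\in\Ccal}\
\mathbb E\Bigl[\sum_{t=1}^T\mathbf 1\{\hat y_t\ne c(x_t)\}\Bigr].
\]

\subsection{Combinatorial Dimensions}

We recall the two dimensions of \citet{HRSS24}. A \emph{level-constrained tree}
of depth $n\ge0$ is a complete binary tree in which every node on level
$t\in[n]$ carries the same instance $x_t$, and every edge carries a label. For a
path $\sigma\in\{0,1\}^n$, we write $Y_t(\sigma_{\le t})$ for the label of its
$t$-th edge. The tree is \emph{shattered} by $\Ccal$ if each path $\sigma$ has a
concept $c_\sigma\in\Ccal$ with $c_\sigma(x_t)=Y_t(\sigma_{\le t})$ for all
$t\in[n]$. An internal node is \emph{branching} if its two outgoing edges carry
different labels.

\begin{definition}[Level-constrained Littlestone dimension]
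A \emph{Level-constrained Littlestone tree} is a level-constrained tree whose
internal nodes are all branching. The dimension $\Dd(\Ccal)$ is the supremum of
the depths of such trees shattered by $\Ccal$. We set $\Dd(\emptyset)=0$.
\end{definition}

\begin{definition}[Level-constrained Branching dimension]
The dimension $\Bd(\Ccal)$ is the supremum of the integers $r$ for which $\Ccal$
shatters a level-constrained tree with at least $r$ branching nodes on every
path.
\end{definition}

The definitions give $\Dd(\Ccal)\le\Bd(\Ccal)$. Also, a class with two distinct
members shatters a Level-constrained Littlestone tree of depth one.

\section{The Trichotomy in the Realizable Setting}

We first state the mistake bounds and deduce the trichotomy from them.

\begin{theorem}[Mistake bound]\label{thm:mistake}
Let $\Ccal\subseteq\Ycal^{\Xcal}$, $D=\Dd(\Ccal)$ and $B=\Bd(\Ccal)$. For every
$T\ge1$,
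\[
\frac12\max\Bigl\{\min\{D,T\},\ \min\bigl\{B,\lfloor\log(T+1)\rfloor\bigr\}\Bigr\}
\ \le\ \Mstar(T,\Ccal)\ \le\ \min\bigl\{B,\ \log\Phi_D(T)\bigr\}.
\]
The upper bound is achieved by a deterministic learner.
\end{theorem}

We always have $\Phi_D(T)\le2^T$. For $1\le D\le T$ we also have
$\Phi_D(T)\le(eT/D)^D$, because $(D/T)^D\Phi_D(T)\le(1+D/T)^T\le e^D$. Hence
Theorem~\ref{thm:mistake} contains the bounds of \citet{HRSS24}, namely
\begin{equation}\label{eq:original}
\frac12\min\Bigl\{\max\bigl\{D,\ \lfloor\log T\rfloor\cdot\mathbf 1\{B=\infty\}\bigr\},\ T\Bigr\}
\le\Mstar(T,\Ccal)\le\min\Bigl\{B,\ D\log\frac{eT}{D},\ T\Bigr\},
\end{equation}
where, as usual, the term $D\log(eT/D)$ is meant for $1\le D\le T$.

\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}]
Since $|\Ccal|\ge2$, we have $1\le D\le B$. Apply \eqref{eq:original}. If
$B<\infty$, then $\Mstar(T,\Ccal)$ lies between $1/2$ and $B$. If
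$D<B=\infty$ and $T\ge D$, it lies between $\lfloor\log T\rfloor/2$ and
$D\log(eT/D)$. If $D=\infty$, it lies between $T/2$ and $T$.
\end{proof}

It remains to prove Theorem~\ref{thm:mistake}.

\subsection{Proof of the Upper Bound $B$}\label{sec:prune}

Fix $x_{1:T}$. A \emph{history} is a word $(c(x_1),\dots,c(x_t))$ with
$c\in\Ccal$ and $0\le t\le T$. The histories form a tree in which the children
of $u$ are the histories of the form $uy$. Let $m(u)$ be the least worst-case
number of further mistakes that a deterministic learner can guarantee after
seeing $u$. This is an integer between $0$ and the number of remaining rounds.
Let $m$ be its value at the empty history. The learner knows $x_{1:T}$, so the
upper bound in Theorem~\ref{thm:mistake} follows once we show that $m\le B$ and
$m\le\log\Phi_D(T)$.

Call a set $W\subseteq\Ycal^n$ \emph{thin} if, in the tree formed by the
prefixes of its words, every node has at most two children. A node with two
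children is a \emph{fork}. Different nodes may use different labels.

\begin{lemma}[Pruning]\label{lem:prune}
There is a non-empty thin set $W$ of histories of length $T$ whose prefix tree
has at least $m$ forks on every root-to-leaf path.
\end{lemma}

\begin{proof}
We claim that every history $u$ of length less than $T$ has
\begin{itemize}
\item[(a)] a child $v$ with $m(v)\ge m(u)$, or
\item[(b)] two distinct children $v,v'$ with $m(v),m(v')\ge m(u)-1$.
\end{itemize}
Suppose not, and let $uy$ be a child of largest value. Then $m(uy)\le m(u)-1$,
and every other child has value at most $m(u)-2$. A learner that predicts $y$
and then plays optimally makes at most $m(u)-1$ further mistakes, whether or not
$y$ is correct. This contradicts the definition of $m(u)$.

Now descend from the empty history. At each node reached, keep one child as in
(a) if there is one, and otherwise keep two children as in (b). Let $W$ be the
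set of histories of length $T$ that are reached. Along any path the value goes
from $m$ to $0$. It can drop only at a fork, and then by at most one. So the
path has at least $m$ forks.
\end{proof}

Place $x_t$ on level $t$ of the prefix tree of $W$, the root being on level $1$.
At every node with a single child, duplicate the outgoing edge together with the
subtree below it. The result is a level-constrained tree whose branching nodes
are the copies of the forks. It is shattered by $\Ccal$, because each of its
paths spells a word of $W$. Hence $m\le B$. \qed

\subsection{Proof of the Upper Bound $\log\Phi_D(T)$}

If $D=\infty$, the bound says only that $m\le T$. So let $D<\infty$. We count
the set $W$ of Lemma~\ref{lem:prune} using the next lemma.

\begin{lemma}[Counting; cf.\ \citealp{Wal22}]\label{lem:count}
Let $n,d\ge0$ be integers. If $U\subseteq\Ycal^n$ is thin and $\Dd(U)\le d$,
then $|U|\le\Phi_d(n)$.
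\end{lemma}

A walk down the prefix tree of $W$ that tosses a fair coin at each fork reaches
any given leaf with probability at most $2^{-m}$, so $|W|\ge2^m$. Moreover
$\Dd(W)\le D$, since replacing each instance $t\in[T]$ by $x_t$ turns a tree
shattered by $W$ into one shattered by $\Ccal$. Therefore
\[
2^m\le|W|\le\Phi_D(T),
\]
which is the desired bound.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We use induction on $n$. If $n=0$ or $d=0$, then $|U|\le1=\Phi_d(n)$. Otherwise,
let $U_1$ be the set of words of length $n-1$ with at least one extension in
$U$, and let $U_2\subseteq U_1$ be the set of those with two. Both sets are
thin. Since no word has three extensions, $|U|=|U_1|+|U_2|$.

The class $U_1$ is a restriction of $U$, so $\Dd(U_1)\le d$. Next, suppose that
$U_2$ shatters a Level-constrained Littlestone tree of depth $k$. For each leaf,
choose $u\in U_2$ consistent with the path to that leaf, and let $uy\ne uy'$ be
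its two extensions in $U$. Place the instance $n$ at the leaf and attach two
edges labeled $y$ and $y'$. This gives a Level-constrained Littlestone tree of
depth $k+1$ shattered by $U$. Hence $\Dd(U_2)\le d-1$. By induction and Pascal's
rule,
\[
|U|=|U_1|+|U_2|\le\Phi_d(n-1)+\Phi_{d-1}(n-1)=\Phi_d(n).\qedhere
\]
\end{proof}

\begin{remark}
The learner achieving both bounds is explicit. We have $m(u)=0$ on histories of
length $T$, and on shorter ones
\[
m(u)=\min_{\hat y\in\Ycal}\ \max_{y:\ uy\text{ is a history}}
\bigl(\mathbf 1\{y\ne\hat y\}+m(uy)\bigr).
\]
The minimum is attained by predicting the label of a child of largest value.
\end{remark}

\subsection{Proof of the Lower Bounds}

Both lower bounds are cases of one statement.

\begin{lemma}[Random walk]\label{lem:walk}
Suppose that $\Ccal$ shatters a level-constrained tree of depth $n$ with at
least $r$ branching nodes on every path. If $T\ge\min\{n,\,2^r-1\}$, then
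$\Mstar(T,\Ccal)\ge r/2$.
\end{lemma}

For $r=\min\{D,T\}$, apply the lemma to the first $r$ levels of a shattered
Level-constrained Littlestone tree, so that $n=r\le T$. For
$r=\min\{B,\lfloor\log(T+1)\rfloor\}$, the definition of $B$ supplies a tree,
and $2^r-1\le T$. The following proof therefore completes
Theorem~\ref{thm:mistake}.

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $x_{1:n}$ be the instances of the tree. Draw a path $\sigma$ from the root
by tossing a fair coin at each of the first $r$ branching nodes encountered, and
going left at every other node. Exactly $r$ coins are tossed. Let
$S\subseteq[n]$ be the set of levels at which a toss occurs with positive
probability. The location of the $j$-th toss is determined by the outcomes of
the previous $j-1$ tosses, so $|S|\le1+2+\dots+2^{r-1}=2^r-1$. As $|S|\le n$ as
well, we get $|S|\le T$.

The adversary announces $(x_t)_{t\in S}$ in increasing order of $t$, followed by
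$T-|S|$ copies of a fixed instance. This sequence does not depend on $\sigma$.
All its labels are given by $c_\sigma$.

Fix a learner and a level $t\in S$, and condition on $\sigma_{<t}$. This
determines every label revealed before the round of level $t$, and it determines
whether a coin is tossed at level $t$. If one is, then
$c_\sigma(x_t)=Y_t(\sigma_{\le t})$ is uniform on two distinct labels and
independent of the prediction, so the learner errs with probability at least
$1/2$. The expected number of mistakes is thus at least
\[
\frac12\sum_{t\in S}\Pr[\text{a coin is tossed at level }t]=\frac r2 .
\]
Hence one of the finitely many concepts $c_\sigma$ forces at least $r/2$
expected mistakes.
\end{proof}

\section{Discussion}

The size of the label space disappears from the argument in
Lemma~\ref{lem:prune}. For example, the constant functions into $\mathbb N$
produce infinitely many label sequences, of which pruning keeps two. From then
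on, the counting is the same as for binary labels.

We have treated the realizable trichotomy and its mistake bounds.
\citet{HRSS24} also prove a separate regret bound for the agnostic setting,
using a conservative version of their second learner, and we have not revisited
that result.

Two questions seem natural. Does pruning simplify the trichotomy for list
learning \citep{HS25}, where more than two children must be kept and the
identity $|U|=|U_1|+|U_2|$ is lost? And can it be adapted to the
adversary-directed model \citep{HS26}, where different paths present the
instances in different orders?

\appendix

\section{Related Work}\label{app:related}

\noindent\textbf{Online Learning.}
\citet{Lit88} showed that the optimal deterministic mistake bound is certified
by a binary tree, and \citet{DSBS11} showed that binary trees still suffice when
there are many labels. \citet{BKM97} gave the analogous characterization for a
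fixed sequence of instances and two labels. Lemma~\ref{lem:prune} is the
multiclass form of one direction of their characterization. As \citet{HRSS24}
point out, $\Bd(\Ccal)$ coincides with the resulting notion of rank.

\medskip
\noindent\textbf{Transductive and Neighboring Frameworks.}
Trichotomies are now also known for list prediction \citep{HS25}, universal
rates \citep{HW26}, and adaptively ordered instances \citep{HS26}.
\citet{HW26} work with level-constrained trees whose nodes have one or two
children, and their learner maximizes a weighted count of shattered
subsequences. The Max-Shatter rule of \citet{HS26} counts shattered subsets, and
its guarantee is in terms of a dimension that can exceed $\Dd(\Ccal)$. To
compare the two dimensions, they extract a level-constrained tree from the
bottom up by a pigeonhole argument, which is related in spirit to the proof of
Lemma~\ref{lem:count}.

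\medskip
\noindent\textbf{Sauer--Shelah Lemmas for Trees.}
The bound $\Phi_d(n)$ for set systems is the classical lemma of \citet{Sau72}
and \citet{She72}. \citet{Wal22} proved it, by the induction used here, for sets
of leaves of a binary tree with leveled tree dimension at most $d$. His
corresponding bound for a $k$-ary tree is $\sum_{i\le d}\binom ni(k-1)^i$. This
grows with $k$, which is why pruning has to come before counting. In Ramsey
theory, \citet{PST11} find level-preserving copies of binary trees by counting
the sets of levels that such copies occupy. That method is closer to the count
of shattered subsequences in \citet{HRSS24}.

\end{document}
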